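# Monotone convergence of parallel asynchronous relaxation algorithms: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of El Baz's theorem on the monotone convergence of asynchronous relaxation for a nonlinear system $F(x)=z$. The mapping $F$ is continuous and off-diagonally antitone, the algorithms start from an ordered subsolution and supersolution, and the delayed indices are nondecreasing. One inequality, preserved by every iteration, replaces the case analysis on past updates. Diagonal isotonicity is not needed, and continuity of the relaxation mapping serves only to show that the limits are fixed points of that mapping. For Lipschitz continuous $F$, the argument also covers the generalized Richardson method.

## 1. INTRODUCTION

The subject of this paper is asynchronous relaxation for a nonlinear system $F(x)=z$. Each processor repeatedly solves one equation for one unknown, using values of the other unknowns that may be out of date (see [1]). We consider the model in which every unknown is updated infinitely often and the indices of the values read are nondecreasing and tend to infinity.

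El Baz [2] proved monotone convergence from subsolutions and supersolutions for continuous, off-diagonally antitone and strictly diagonally isotone $F$. In [3, Proposition 2.2] he removed strictness, by always selecting the least root, or always the greatest, and assuming this selection to be continuous. His induction treats separately a component that is idle, one that is updated for the first time, and one that has been updated before. In the third case it returns to the last update of that component. For related results under partial ordering, see [4-6]. The nested box theorem of Bertsekas (see [1]) gives convergence, but not monotonicity of the iterates (see Section 4).

We prove the whole of [3, Proposition 2.2], under weaker assumptions, with no case analysis and no record of past updates. The idea is to compare each component with the value it *would* receive from the delayed data, whether or not it is updated. Without delays, this is the invariant $x^p\le x^{p+1}\le T(x^p)$ used for chaotic iterations by Cousot and Cousot [7]. Our contribution is to observe that it remains inductive with delays, once $T$ is evaluated at the delayed vector. Two other devices are borrowed. The comparison of extreme roots without monotonicity in the unknown is found in Milgrom and Roberts [8], and passage to the limit in the scalar equations is classical for the Gauss-Seidel method (see [9]). The attributions to [7-9] are from memory. No result of any cited work is used in the proofs.

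## 2. ASYNCHRONOUS RELAXATION ALGORITHMS

Let $F:D\subset R^n\to R^n$ and $z\in R^n$. The system to be solved is

$$F(x)=z. \tag{1}$$

Vectors are ordered componentwise, and a mapping is called isotone if it preserves this order. We write $F_i(t;x)$ for $F_i(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_n)$.

**Assumption 2.1.** $F$ is continuous and off-diagonally antitone: for $j\ne i$, $F_i$ is a nonincreasing function of $x_j$ when the other variables are held fixed.

The corresponding assumption of [3] also requires diagonal isotonicity, namely that $F_i$ be nondecreasing in $x_i$.

**Assumption 2.2.** Two points $x^0\le y^0$ are given, with

$$D'=\{x\in R^n : x^0\le x\le y^0\}\subset D,\qquad F(x^0)\le z\le F(y^0). \tag{2}$$

Changing one variable at a time within the box $D'$, we obtain

$$F_i(t;y)\le F_i(t;x)\quad\text{for } x\le y \text{ in } D' \text{ and } t\in[x_i^0,y_i^0]. \tag{3}$$

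For $x\in D'$, set

$$G_i(x)=\{t\in[x_i^0,y_i^0] : F_i(t;x)=z_i\},\qquad \underline G_i(x)=\min G_i(x),\qquad \overline G_i(x)=\max G_i(x).$$

**Proposition 2.1.** Under Assumptions 2.1 and 2.2, the minimal and maximal relaxation mappings $\underline G$ and $\overline G$ are well defined isotone mappings of $D'$ into itself.

*Proof:* Appendix, Section 6.1.

As in [3], fix nonempty sets $h^p\subset\{1,\dots,n\}$ and integers $d_j(p)$, for $p\ge0$ and $1\le j\le n$. Each $i$ belongs to infinitely many $h^p$, and

$$0\le d_j(p)\le p,\qquad d_j(p)\le d_j(p+1),\qquad \lim_{p\to\infty}d_j(p)=\infty .$$

The delays $p-d_j(p)$ may be unbounded. For a mapping $T:D'\to D'$, the asynchronous algorithms started at $x^0$ and $y^0$ are defined by

$$(x_i^{p+1},y_i^{p+1})=\begin{cases}(T_i(u^p),T_i(v^p)), & i\in h^p,\\ (x_i^p,y_i^p), & i\notin h^p,\end{cases} \tag{4}$$

where the delayed vectors $u^p$ and $v^p$ have components $u_j^p=x_j^{d_j(p)}$ and $v_j^p=y_j^{d_j(p)}$.

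We can now state the main result, which contains [3, Proposition 2.2].

**Proposition 2.2.** Under Assumptions 2.1 and 2.2, let $T=\underline G$ or $T=\overline G$. Then (4) defines unique sequences in $D'$, and

$$x^0\le\dots\le x^p\le x^{p+1}\le y^{p+1}\le y^p\le\dots\le y^0,\qquad p=0,1,\dots, \tag{5}$$

$$\lim_{p\to\infty}x^p=x^*\le y^*=\lim_{p\to\infty}y^p, \tag{6}$$

$$F(x^*)=F(y^*)=z. \tag{7}$$

If $T$ is continuous on $D'$, as assumed in [3], then also $T(x^*)=x^*$ and $T(y^*)=y^*$.

*Proof:* Appendix, Section 6.2.

## 3. ASYNCHRONOUS GENERALIZED RICHARDSON METHOD

The same argument yields the second convergence result of El Baz [3, Proposition 3.2].

**Assumption 3.1.** For some $\alpha>0$, $\|F(x)-F(y)\|_2\le\alpha\|x-y\|_2$ for all $x,y\in D'$.

**Proposition 3.1.** Under Assumptions 2.1, 2.2 with $z=0$, and 3.1, let $H(x)=x-F(x)/\alpha$. Then (4) with $T=H$ defines unique sequences in $D'$. They satisfy (5)-(7), and their limits are fixed points of $H$.

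*Proof:* Appendix, Section 6.3.

## 4. APPLICATION TO A SYSTEM OF TWO EQUATIONS

The following example shows the roles of the continuity of $T$ and of the monotonicity of the $d_j$. Write $t^+=\max(t,0)$ and take

$$F(x)=(x_1^+-x_2,\ 2x_2-x_1^+),\qquad z=0,\qquad x^0=(-1,0),\qquad y^0=(1,1).$$

Assumptions 2.1 and 2.2 hold, and $F$ is diagonally isotone. The mapping $\overline G(x)=(x_2,x_1^+/2)$ is continuous. The mapping $\underline G$ agrees with it, except that $\underline G_1(x)=-1$ when $x_2=0$.

First let $T=\underline G$, which is discontinuous and so is not covered by [3]. Every $y^p$ has positive components, so $y^*\ge0$, and (7) forces $y^*=(0,0)$. But $\underline G(0,0)=(-1,0)$. Thus continuity cannot be omitted from the last assertion of Proposition 2.2.

Next let $T=\overline G$, $h^p=\{1,2\}$ and $d_j(p)=p$, except that $d_j(2)=0$. Then $y^2=(1/2,1/2)$ and $y^3=(1,1/2)$, so (5) fails. A convergence theorem that allows the $d_j$ to decrease, such as the nested box theorem, therefore cannot by itself yield (5).

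## 5. CONCLUSIONS

El Baz's theorem follows from the intermediate value theorem, the invariant (9) below, and the convergence of bounded monotone sequences. The proof dispenses with the sets of past updates, the last update times and the three cases of the induction in [3]. It also avoids the distinctions between strict and equal residuals made there in the study of the relaxation mappings. Under Assumptions 2.1 and 2.2, the algorithms (4) converge monotonically to solutions even when $F$ is not diagonally isotone and the relaxation mapping is discontinuous.

## 6. APPENDIX

### 6.1. Proof of Proposition 2.1

For $x\in D'$, (2) and (3) give

$$F_i(x_i^0;x)\le F_i(x^0)\le z_i\le F_i(y^0)\le F_i(y_i^0;x). \tag{8}$$

By continuity and the intermediate value theorem, $G_i(x)$ is a nonempty closed subset of $[x_i^0,y_i^0]$. Hence $\underline G(x)$ and $\overline G(x)$ exist and lie in $D'$.

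Let $x\le y$ in $D'$, and put $t=\underline G_i(y)$ and $s=\overline G_i(x)$. Since $F_i(t;y)=F_i(s;x)=z_i$, (3) and (8) give

$$F_i(x_i^0;x)\le z_i\le F_i(t;x),\qquad F_i(s;y)\le z_i\le F_i(y_i^0;y).$$

By the intermediate value theorem again, $G_i(x)$ meets $[x_i^0,t]$ and $G_i(y)$ meets $[s,y_i^0]$. Thus $\underline G_i(x)\le\underline G_i(y)$ and $\overline G_i(x)\le\overline G_i(y)$. Q.E.D.

### 6.2. Proof of Proposition 2.2

Until the last paragraph, we use only that $T$ is an isotone mapping of $D'$ into itself. Since $D'$ is a product of intervals, (4) determines $x^p,y^p,u^p,v^p\in D'$ for all $p$. We prove by induction that

$$x^p\le T(u^p)\le T(v^p)\le y^p. \tag{9}$$

This holds for $p=0$, because $u^0=x^0$ and $v^0=y^0$. Assume it holds for all indices $q\le p$. Each component of $x^{q+1}$ is copied from $x^q$ or $T(u^q)$, and each component of $y^{q+1}$ from $y^q$ or $T(v^q)$. Therefore

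$$x^q\le x^{q+1}\le T(u^q)\le T(v^q)\le y^{q+1}\le y^q,\qquad q\le p. \tag{10}$$

Since $d_j(p)\le d_j(p+1)\le p+1$, it follows that $u^p\le u^{p+1}\le v^{p+1}\le v^p$. Applying $T$ and using (10) with $q=p$, we get

$$x^{p+1}\le T(u^p)\le T(u^{p+1})\le T(v^{p+1})\le T(v^p)\le y^{p+1},$$

which contains (9) for $p+1$. So (10) holds for all $q$. This gives (5), and (6) follows because bounded monotone sequences converge.

The limits lie in $D'$, and $d_j(p)\to\infty$ gives $u^p\to x^*$ and $v^p\to y^*$. Fix $i$ and let $p\to\infty$ through the indices with $i\in h^p$, for which

$$x_i^{p+1}=T_i(u^p),\qquad y_i^{p+1}=T_i(v^p).$$

If $T$ is continuous, we obtain $x_i^*=T_i(x^*)$ and $y_i^*=T_i(y^*)$.

Finally, for $T=\underline G$ or $T=\overline G$, continuous or not, the same indices satisfy $F_i(x_i^{p+1};u^p)=F_i(y_i^{p+1};v^p)=z_i$. The continuity of $F$ gives (7). Q.E.D.

### 6.3. Proof of Proposition 3.1

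For $x\le y$ in $D'$, (3) and Assumption 3.1 give

$$F_i(y)-F_i(x)\le F_i(y_i;x)-F_i(x)\le\alpha(y_i-x_i),$$

so $H$ is isotone on $D'$. By (2), $x^0\le H(x^0)$ and $H(y^0)\le y^0$, so $H$ maps $D'$ into itself. Since $H$ is continuous, Section 6.2 without its last paragraph gives the sequences, (5), (6), $H(x^*)=x^*$ and $H(y^*)=y^*$. The last two equalities are (7) with $z=0$. Q.E.D.
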